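\documentclass[journal,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers,sort&compress]{natbib}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\CEG}{C_{\mathrm{EG}}^{\leftrightarrow}}
\newcommand{\CK}{C_{\mathrm{K}}^{\leftrightarrow}}
\newcommand{\CQ}{C_{\mathrm{Q}}}
\newcommand{\Qcut}{\mathsf{Q}_{\mathrm{cut}}}
\newcommand{\EA}{\mathsf{E}_{\mathsf{A}}}
\newcommand{\EB}{\mathsf{E}_{\mathsf{B}}}
\newcommand{\ER}{\mathsf{E}_{\mathsf{R}}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Pure-Loss Bosonic Relay Channels:\\ Exact Capacity Regimes and the\\ Failure of Max-Flow Min-Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
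Optical quantum repeaters are usually analyzed as networks of isolated links, although one beam may reach several receivers and beams from different transmitters may interfere. We study relay channels with these effects, assuming vacuum noise and no energy constraint. First, we determine the two-way assisted entanglement and secret-key capacities of every passive, strictly lossy interferometer whose ports are divided between two parties. This gives the value of every cut of such an optical network in closed form. We then turn to the three-terminal relay channel with one mode per port and two nonzero hops. With two-way classical communication, we show that the minimum cut is the capacity in four explicit regimes. It is within one ebit of the capacity whenever the first hop is at least as strong as the second, or the direct transmissivity is at most the product of the hop transmissivities. In general, however, max-flow min-cut fails: we give channels whose entanglement-generation capacity is asymptotically at most half of the minimum cut. Finally, without classical assistance, we determine the quantum capacity when the first hop is sufficiently strong. It can be positive even though the channel from both transmitters to the destination is antidegradable.
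\end{abstract}

\section{Introduction}\label{sec:intro}

Photon loss limits the range of quantum communication, and quantum repeaters are the means of extending it~\cite{Briegel}. The benchmark for repeaterless transmission is the bound of Pirandola, Laurenza, Ottaviani and Banchi (PLOB)~\cite{PLOB,WTB}. With two-way classical communication, a pure-loss channel of transmissivity $\eta$ distributes exactly $-\log(1-\eta)$ ebits, or secret bits, per use. For a network of \emph{independent} pure-loss links, Pirandola~\cite{Pirandola19} showed that the end-to-end capacity equals the minimum cut.

Independence is an idealization. A relay may collect only part of a beam, while the remainder travels on and overlaps with the relay's own signal. Few exact results go beyond independent links. Takeoka, Seshadreesan and Wilde~\cite{TSW} solved the pure-loss broadcast channel, which has a single transmitter. Recent work settles the energy-constrained problem for one link~\cite{Pirandola26,Falco} and for multimode loss from one sender to one receiver~\cite{PirSped}. For several transmitters, there are general upper bounds in terms of entanglement measures~\cite{LaurenzaPirandola,BDW,DBWH}. To our knowledge, they have not been matched for a lossy optical relay with interfering links.

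The relay channel is the basic model for this situation~\cite{CoverElGamal}. In the classical Gaussian case, its capacity is within one bit of the cut-set bound~\cite{ADT}. Pereg~\cite{Pereg} considered classical messages over a fully quantum relay channel $\mathcal N_{AD\to BE}$. Ilin and Pereg~\cite{IlinPereg,IlinPereg26} studied quantum messages in this model. Their aim in~\cite{IlinPereg} is to describe how the repeater-aided and repeaterless paths combine, and they name bosonic channels as a direction for further work.

In this work, we study that question for the pure-loss relay channel with one mode per port and no energy constraint. Let $\eta_1,\eta_2>0$ be the transmissivities of the two hops, and $\eta_0$ that of the direct link. Self-interference at the relay can be absorbed into these three numbers. We show that the cut-set bound, with two-way classical communication, is
\begin{equation}\label{eq:intro}
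\Qcut=-\log\bigl(1-\min\{\eta_1,\eta_2\}\bigr)-\log(1-\tau),
\end{equation}
where $\tau=\eta_0/[(1-\eta_1)(1-\eta_2)]$. The first term is the rate of an isolated repeater chain. The second is a PLOB rate, evaluated at a transmissivity that can be much larger than $\eta_0$. Our results are as follows.
\begin{itemize}
\item We find the two-way assisted capacity of every strictly lossy passive interferometer shared by two parties. Both may transmit and receive any number of modes (Theorem~\ref{thm:bip}).
\item The rate \eqref{eq:intro} is the capacity of the relay channel in four explicit regimes, for entanglement and for secret key. It is within one ebit of the capacity if $\eta_1\ge\eta_2$ or $\eta_0\le\eta_1\eta_2$, and always within $1+\log(1/\eta_1)$ (Theorem~\ref{thm:main}).
\item For entanglement generation, a gap of order $\log(1/\eta_1)$ does occur. Hence neither the max-flow min-cut theorem of~\cite{Pirandola19} nor the classical constant-gap theorem extends to this model (Theorem~\ref{thm:fail}).
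\item In the unassisted model of~\cite{IlinPereg}, we determine the quantum capacity when the first hop is sufficiently strong (Theorem~\ref{thm:unass}).
\end{itemize}
We do not determine the exact relay capacity for all parameters.

The main technical contribution is to describe the network by linear operators that annihilate a shared state, and to track how their commutators are divided among the terminals. Across one cut, the commutators can be diagonalized simultaneously, which separates the interferometer into independent links. With three terminals, we use state merging to change the relay's share of a commutator until it vanishes. The relay can then leave the state by a homodyne measurement.

The closest earlier work is~\cite{TSW}, which also combines state merging~\cite{HOW} with a teleportation-based converse. Merging was applied to assisted distillation in~\cite{HOW,DutilHayden}. Exact simulation of loss by teleportation~\cite{BK} over a finite-energy state appears in~\cite{Liuzzo,Laurenza19}, and converses based on the max-relative entropy appear in~\cite{CMH}. Transposing the relay's system in a converse is an idea of B\"auml et al.~\cite{BCHW}. As in~\cite{IlinPereg}, entanglement produced in one block is spent in later blocks.

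Section~\ref{sec:prelim} introduces the model, and Section~\ref{sec:coding} defines the codes. The results are stated in Section~\ref{sec:main}, interpreted in Section~\ref{sec:interp}, and illustrated in Section~\ref{sec:example}. Section~\ref{sec:summary} concludes. Appendix~\ref{app:tools} develops the tools, and Appendices~\ref{app:cuts}--\ref{app:cap} contain the proofs.

\section{Preliminaries and Notation}\label{sec:prelim}

Logarithms are to base two, and $\log_+x=\max\{0,\log x\}$. We write $H(A)$ for the entropy, $I(A;B)$ for the mutual information, and $I(A\rangle B)=H(B)-H(AB)$. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$.

The thermal state $\theta_q=(1-q)q^{\hat n}$ has mean photon number $N=q/(1-q)$ and entropy $g(N)=(N+1)\log(N+1)-N\log N$. As $N$ grows,
\begin{equation}\label{eq:g}
\begin{split}
&g(N)-\log(N+1)\ \text{ increases to }\log \mathrm e,\\
&g(N)-\log N\ \text{ decreases to }\log \mathrm e.
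\end{split}
\end{equation}

Let $\hat z$ be a linear combination of creation and annihilation operators. Its \emph{weight} is the real number $[\hat z,\hat z^\dagger]$. If the weight is positive, $\hat z$ is a multiple of the annihilation operator of some mode. If it is negative, $\hat z$ is a multiple of a creation operator. If it is zero, the real and imaginary parts of $\hat z$ commute, so $\hat z$ can be measured by homodyne detection. When $\hat z$ is a sum of parts held by different terminals, their weights add. We call $\hat z$ a \emph{nullifier} of a state $\rho$ if $\hat z\rho=0$.

A \emph{lossy interferometer} $\mathcal N_T$ is specified by a complex matrix $T$ with operator norm $\|T\|<1$. Its input and output modes satisfy
\begin{equation}\label{eq:channel}
\hat{\mathbf b}=T\hat{\mathbf a}+G^{1/2}\hat{\mathbf w},\qquad G=I-TT^\dagger,
\end{equation}
where the modes $\hat{\mathbf w}$ are in the vacuum state. Every input and output mode belongs to one terminal. The case $T=\sqrt\eta$ is the pure-loss channel.

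The \emph{pure-loss relay channel} has three terminals: Alice ($\mathsf A$), the relay ($\mathsf R$), and Bob ($\mathsf B$). Alice transmits the mode $A$, the relay transmits $D$ and receives $E$, and Bob receives $B$. Thus,
\begin{equation}\label{eq:T}
T=\begin{pmatrix}T_{EA}&T_{ED}\\ T_{BA}&T_{BD}\end{pmatrix}.
\end{equation}
Throughout, we assume that both hops are present, i.e., $T_{EA}\ne0$ and $T_{BD}\neq0$.

\section{Coding Scheme}\label{sec:coding}

The channel is memoryless, and there is no energy constraint. All inputs of a channel use are supplied before its outputs are received. In particular, the relay is strictly causal.

An \emph{unassisted code} is defined as in~\cite{IlinPereg}. Alice encodes a system of dimension $M$ into $A^n$. The relay prepares $D_i$ from a quantum memory that has absorbed $E_1,\ldots,E_{i-1}$, and Bob decodes from $B^n$. The quantum capacity $\CQ(T)$ is the supremum of rates $\frac1n\log M$ at which the error in trace distance vanishes, uniformly over all joint states of the message and a reference.

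In a \emph{two-way assisted protocol}, the terminals start from a product state. Before, between and after the $n$ channel uses, they perform local operations and classical communication (LOCC), with finitely many rounds of discrete messages. The capacity $\CEG(T)$ is the supremum of rates at which Alice and Bob obtain maximally entangled states with fidelity tending to one. The secret-key capacity $\CK(T)$ is defined in the same way, with a private state~\cite{HHHO} of key size $M$ as the target. The shield of this state may include the systems of the relays. Thus the relays are \emph{trusted} in $\CK$, and the key capacity with untrusted relays, in the sense of~\cite{BCHW}, lies between $\CEG$ and $\CK$.

We also keep track of entanglement on the two hops. A triple $(Q_0,Q_1,Q_2)$ is \emph{achievable} if, for every $\varepsilon>0$, there are a constant $c$ and two-way assisted protocols with vanishing error that do the following. They borrow $cn$ ebits between Alice and the relay, and $cn$ between the relay and Bob. After $n$ channel uses, these pairs hold at least $n(c+Q_1-\varepsilon)$ and $n(c+Q_2-\varepsilon)$ ebits, respectively, while Alice and Bob hold at least $n(Q_0-\varepsilon)$. A negative $Q_1$ or $Q_2$ indicates consumption. The set of achievable triples is closed and convex, and any coordinate may be decreased.

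\section{Main Results}\label{sec:main}

\subsection{The Value of a Cut}

Consider any lossy interferometer, and a set $S$ of terminals. Let $P_S^{\mathrm{in}}$ and $P_S^{\mathrm{out}}$ be the coordinate projections onto the inputs and outputs that belong to $S$, and set
\begin{equation*}
G_S=P_S^{\mathrm{out}}-TP_S^{\mathrm{in}}T^\dagger .
\end{equation*}
Then $G_S+G_{S^c}=G$. Let $\lambda_j$ denote the eigenvalues of $G^{-1}G_S$, which are real, and define
\begin{equation}\label{eq:ES}
\mathsf E_S(T)=\sum_j\log\max\{\lambda_j,1-\lambda_j\}.
\end{equation}

\begin{theorem}\label{thm:bip}
Let the ports of a lossy interferometer be divided arbitrarily between two terminals, and let $S$ be either of them. Then
\begin{equation*}
\CEG(T)=\CK(T)=\mathsf E_S(T).
\end{equation*}
Moreover, after $n$ uses, the fidelity with any private state of key size $M$ is at most $2^{n\mathsf E_S(T)}/M$.
\end{theorem}

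The proof is given in Appendix~\ref{app:bip}. Joining terminals can only increase the capacity. Hence a network with any number of relays satisfies $\CK(T)\le\min_S\mathsf E_S(T)$, where $S$ contains Alice and not Bob. For independent links, this is the minimum cut of~\cite{Pirandola19}.

\begin{remark}
Suppose that each party holds one input and one output of a beam splitter with cross-coupling $\xi\in[0,1]$, and that both outputs suffer loss with transmissivity $\eta$. Then $G^{-1}G_S$ has trace $1$ and determinant $-\eta\xi/(1-\eta)^2$, so the capacity is
\begin{equation*}
2\log\left(\frac12+\sqrt{\frac14+\frac{\eta\xi}{(1-\eta)^2}}\right).
\end{equation*}
For $\xi=1$, this is twice the PLOB bound.
\end{remark}

We now specialize to the relay channel \eqref{eq:T}. Put $\varrho=1-|T_{ED}|^2$, and define
\begin{equation}\label{eq:eta}
\begin{split}
\eta_1&=|T_{EA}|^2/\varrho,\qquad \eta_2=|T_{BD}|^2/\varrho,\\
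\eta_0&=\bigl|T_{BA}+T_{BD}T_{ED}^*T_{EA}/\varrho\bigr|^2 .
\end{split}
\end{equation}
If $T_{ED}=0$, these are the transmissivities of the three links. We also write
\begin{equation*}
\kappa_i=\frac{\eta_i}{1-\eta_i}\ \ (i=1,2),\qquad
\tau=\frac{\eta_0}{(1-\eta_1)(1-\eta_2)} .
\end{equation*}

\begin{proposition}\label{prop:cut}
The parameters $\eta_1,\eta_2,\tau$ are smaller than one, and the cuts around Alice and around Bob have the values
\begin{equation*}
\EA=\log\frac{1+\kappa_1}{1-\tau},\qquad \EB=\log\frac{1+\kappa_2}{1-\tau}.
\end{equation*}
Hence $\CEG(T)\le\CK(T)\le\Qcut=\min\{\EA,\EB\}$.
\end{proposition}

The proof is given in Appendix~\ref{app:canon}.

\subsection{Achievable Rates}

Let $\mu=\eta_2-\eta_0/\eta_1$ and $\gamma=\log_+(1-\mu)$. Note that
\begin{equation}\label{eq:mu}
1-\mu=\frac{\kappa_1+\tau}{\kappa_1(1+\kappa_2)}\le\frac1{\eta_1},
\end{equation}
and that $\gamma=0$ if and only if $\eta_0\le\eta_1\eta_2$. For $x\ge0$, define
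\begin{align}
W(x)&=1-\tau+\frac{(x-\sqrt{\tau\kappa_1})^2}{1+\kappa_1},\label{eq:W}\\
\mathsf Q(x)&=\log\frac{1+\min\{\kappa_2,x^2\}}{W(x)}.\nonumber
\end{align}

\begin{proposition}\label{prop:rates}
The following triples are achievable for the pure-loss relay channel:
\begin{align}
&\bigl(0,\ \log\kappa_1,\ \EB\bigr),\label{eq:P1}\\
&\bigl(0,\ \EA,\ -\log(1-\mu)\bigr),\label{eq:P2}\\
&\bigl(\mathsf Q(x),\ 0,\ 0\bigr)&&\text{for }x^2\ge\kappa_2,\label{eq:P3}\\
&\bigl(\mathsf Q(x),\ 0,\ -\gamma\bigr)&&\text{for }x^2\le\kappa_2.\label{eq:P4}
\end{align}
Furthermore, every achievable triple with $Q_1,Q_2\ge0$ satisfies
\begin{equation}\label{eq:swap}
\CEG(T)\ge Q_0+\min\{Q_1,Q_2\}.
\end{equation}
\end{proposition}

The proof is given in Appendix~\ref{app:rates}.

\subsection{Two-Way Assisted Capacity}

Our main result on the relay channel is the following.

\begin{theorem}\label{thm:main}
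The pure-loss relay channel satisfies
\begin{equation}\label{eq:exact}
\CEG(T)=\CK(T)=\Qcut
\end{equation}
under any one of these conditions:
\begin{itemize}
\item[(i)] $\tau\kappa_1\ge\kappa_2$;
\item[(ii)] $(1-\tau)\kappa_1\ge1+\kappa_2$;
\item[(iii)] $\tau\kappa_2\ge\kappa_1$ and $\eta_0\le\eta_1\eta_2$;
\item[(iv)] $(1-\tau)\kappa_1(1+\kappa_2)\ge(1+\kappa_1)(\kappa_1+\tau)$.
\end{itemize}
In particular, \eqref{eq:exact} holds whenever $\EA\ge\EB+1$. It also holds whenever $\EB\ge\EA+1$ and $\eta_0\le\eta_1\eta_2$. For all parameters,
\begin{equation}\label{eq:gap}
\CEG(T)\ge
\begin{cases}
\Qcut-1&\text{if }\eta_1\ge\eta_2,\\
\Qcut-1-\gamma&\text{if }\eta_1<\eta_2.
\end{cases}
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:main}. In the four regimes, trusting the relay does not increase the key rate, and the strong converse holds by Theorem~\ref{thm:bip}.

\begin{remark}
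An additive gap of one ebit is uninformative at high loss, but conditions (i) and (iv) reach that range. In particular, (iv) is equivalent to
\begin{equation}\label{eq:iv}
\eta_2-\eta_1\ge\eta_0\left(\frac1{\eta_1}+\frac1{1-\eta_2}\right).
\end{equation}
It therefore holds for every pair $\eta_1<\eta_2$ once the direct link is weak enough.
\end{remark}

\subsection{Failure of Max-Flow Min-Cut}

The term $\gamma$ in \eqref{eq:gap} cannot be replaced by a constant. This follows from an upper bound that does not correspond to a cut between Alice and Bob.

\begin{theorem}\label{thm:fail}
Let $\delta=1-\eta_0-\eta_2$. If $\eta_1\le\delta/4$, then
\begin{equation*}
\CEG(T)\le\frac12\log\frac{32}{\delta\,\eta_2}.
\end{equation*}
In particular, for $\eta_0=\eta_2=(1-\delta)/2$ and $\eta_1=\delta/4$, with $0<\delta\le1/2$,
\begin{equation*}
\CEG(T)\le\frac12\log\frac1\delta+\frac72,
\qquad \Qcut\ge\log\frac1\delta-1 .
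\end{equation*}
\end{theorem}

The proof is given in Appendix~\ref{app:fail}. For this family, the gap to the minimum cut is at least $\frac12\log(1/\eta_1)-\frac{11}2$. By \eqref{eq:mu} and \eqref{eq:gap}, the gap never exceeds $\log(1/\eta_1)+1$. The worst-case gap is thus determined up to a factor of two as $\eta_1\to0$. Theorem~\ref{thm:fail} makes no claim about the key capacity with a trusted relay.

\subsection{Unassisted Capacity}

\begin{theorem}\label{thm:unass}
The unassisted quantum capacity of the pure-loss relay channel satisfies
\begin{align*}
\CQ(T)&\ge\log_+\min\left\{\kappa_1,\frac{\kappa_2+\tau}{1-\tau}\right\},\\
\CQ(T)&\le\log_+\frac{\min\{\kappa_1,\kappa_2\}+\tau}{1-\tau}.
\end{align*}
In particular, if $(1-\tau)\kappa_1\ge\kappa_2+\tau$, then
\begin{equation*}
\CQ(T)=\log_+\frac{\kappa_2+\tau}{1-\tau}.
\end{equation*}
\end{theorem}

The proof is given in Appendix~\ref{app:unass}.

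\begin{remark}
We do not rely on the unassisted rate formulas of~\cite{IlinPereg}. The full decode-forward expression there, $\min\{I(A_1\rangle B),I(A_1\rangle E)\}$, is never positive, since $I(A_1\rangle B)+I(A_1\rangle E)\le0$ by weak monotonicity. The partial decode-forward expression, with $A_1$ trivial, is the coherent information of a single transmitter holding both $A$ and $D$. This is not achievable in general, as shown by a channel that discards $A$ and delivers $D$ to Bob.
\end{remark}

\section{Interpretation}\label{sec:interp}

\paragraph{The Bypass}
For $T_{ED}=0$, the channel can be built as follows. A tap sends a fraction $\eta_1$ of Alice's beam to the relay. The remainder crosses a bypass of transmissivity $\tau$. A coupler then injects a fraction $\eta_2$ of the relay's beam. By Proposition~\ref{prop:cut}, both cuts have the same value as for three independent links $\eta_1,\eta_2,\tau$. The tap and the coupler do not count as loss on the direct path, because the relay holds the tapped light and can keep a purification of the injected light.

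\paragraph{Decode-Forward}
In \eqref{eq:P1}, Alice transfers her share of a distributed state to the relay, producing ebits when $\kappa_1>1$. The relay then holds everything on one side of Bob's cut, and distills its full value. In \eqref{eq:P2}, the roles of Alice and Bob are exchanged. The parameter $\mu$ is the effective transmissivity of the second hop after the relay has used $E$ to cancel Alice's interference.

\paragraph{Coherent Forwarding}
In \eqref{eq:P3} and \eqref{eq:P4}, the terminals select a single nullifier that involves all three of them. If the relay's part has weight zero, measuring it leaves a pure-loss link from Alice to Bob. Otherwise, the relay first passes positive weight to Alice, or receives positive weight from Bob. The first transfer never consumes entanglement. The second consumes none when $\mu>0$, which explains the threshold $\eta_0=\eta_1\eta_2$.

\paragraph{A Relay That Barely Hears Alice}
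In Theorem~\ref{thm:fail}, the relay feeds the second port of an almost lossless beam splitter. Either cut lets it act jointly with an end user, which nearly removes the effect of the beam splitter. As a separate terminal, it lacks the entanglement needed to do so.

\section{Example: A Relay With a Bypass}\label{sec:example}

Take $T_{ED}=0$, $\eta_1=4/5$, $\eta_2=2/5$ and $\tau=2/5$, so that $\eta_0=0.048$. Then $\kappa_1=4$ and $\kappa_2=2/3$. Theorems~\ref{thm:main} and~\ref{thm:unass} give
\begin{equation*}
\CEG=\CK=\log\tfrac{25}9\approx1.47,\qquad \CQ=\log\tfrac{16}9\approx0.83 .
\end{equation*}
For comparison, independent links of transmissivities $\eta_0,\eta_1,\eta_2$ have two-way assisted capacity about $0.81$. Moreover, $\eta_0+\eta_2<1/2$, so the marginal channel from $AD$ to $B$ is antidegradable. A single sender controlling both inputs, but ignoring $E$, could not transmit quantum information. The unassisted capacity is positive because the relay recovers light that would otherwise be lost.

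For a high-loss example, take $\eta_1=0.01$ and $\eta_2=0.02$. Condition \eqref{eq:iv} holds for all $\eta_0\le9\cdot10^{-5}$. In this range,
\begin{equation*}
\CEG=\CK=-\log\bigl(0.99-\eta_0/0.98\bigr).
\end{equation*}

\section{Summary and Discussion}\label{sec:summary}

With two-way classical communication and unlimited energy, each cut of a strictly lossy passive network has the value \eqref{eq:ES}. For the single-mode relay channel, the smaller cut is attained in four regimes, and within one ebit when $\eta_1\ge\eta_2$ or $\eta_0\le\eta_1\eta_2$. Elsewhere, it can overestimate the entanglement-generation capacity by an unbounded amount.

Several questions remain. The exact capacity is open for equal hops with a nonzero direct link. In the range of Theorem~\ref{thm:fail}, we do not know the coefficient of $\log(1/\delta)$. Non-Gaussian states in the second port of a beam splitter are known to help~\cite{Lami,WangJiang}, so lattice codes are natural candidates there. Thermal noise, energy constraints, and achievability with several relays are not treated here.

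\appendices

\section{Analytic Tools}\label{app:tools}

\subsection{Known Results}

We use the following results.

\begin{itemize}
\item[(K1)] With two-way classical communication, a pure-loss channel of transmissivity $\eta$ generates entanglement at every rate below $-\log(1-\eta)$~\cite{PGBL,PLOB}.

\item[(K2)] Without feedback, its entanglement-generation rate is at most $\log_+[\eta/(1-\eta)]$~\cite{WPG}. Free forward classical communication does not increase this rate, since the sender can fix the best value of the message~\cite{BKN}.

\item[(K3)] A separable state has fidelity at most $1/M$ with any private state of key size $M$~\cite{HHHO,WTB}.

\item[(K4)] \emph{State merging}~\cite{HOW}. Let $\psi_{UVZ}$ be pure, with $H(U),H(V)<\infty$. One party holds $U^n$, another holds $V^n$, and $Y<I(U\rangle V)$. Using one finite classical message, the first party can transfer $U^n$ to the second, preserving $\psi^{\otimes n}$ with vanishing error. The protocol produces $nY$ ebits if $Y\ge0$, and consumes $n|Y|$ ebits otherwise. We call $Y$ the \emph{yield}.
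\end{itemize}

In~\cite{HOW}, (K4) is stated for finite dimensions. Its proof projects $\psi^{\otimes n}$ onto the typical subspaces of $U^n$, $V^n$ and $Z^n$, and applies a one-shot bound to the result. It uses only the probabilities, dimensions and eigenvalue bounds of these finite-dimensional subspaces. These estimates follow from the weak law of large numbers whenever the entropies are finite, so the proof covers the statement above.

\subsection{Resource States}

For each input $\hat a_i$ of an interferometer, give its owner a reference mode $\hat r_i$. A state of the outputs and references is a \emph{resource for $T$} if every component of
\begin{equation}\label{eq:z}
\hat{\mathbf z}=\hat{\mathbf b}-T\hat{\mathbf r}^\dagger
\end{equation}
is a nullifier. Here $\hat{\mathbf r}^\dagger$ is the column of creation operators. Note that $[\hat z_i,\hat z_j]=0$ and $[\hat z_i,\hat z_j^\dagger]=G_{ij}$.

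We call a state \emph{covariant} if it is Gaussian and invariant under the rotations $\hat{\mathbf b}\mapsto \mathrm e^{i\phi}\hat{\mathbf b}$, $\hat{\mathbf r}\mapsto \mathrm e^{-i\phi}\hat{\mathbf r}$. Vacuum ancillas are rotated like outputs. Suppose that the annihilation or creation operator of a mode $\hat u$ is a combination of the $\hat b_i$, the ancillas, and the $\hat r_i^\dagger$. In a covariant state, $\langle\hat u\rangle=\langle\hat u^2\rangle=0$, so this mode is thermal. All modes whose entropy we compute are of this kind.

\begin{lemma}\label{lem:tele}
(a) One copy of any resource for $T$ simulates one use of $\mathcal N_T$ by LOCC. Messages travel only from owners of inputs to owners of outputs.

(b) For $0<s<1$, one use of $\mathcal N_T$ produces a covariant resource for $sT$, without classical communication.
\end{lemma}

\begin{IEEEproof}
(a) The owner of each input measures the weight-zero operator $\hat a_i-\hat r_i^\dagger$ and announces the outcome $m_i$. The outputs are displaced by $T\mathbf m$. In the Heisenberg picture, they become
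\begin{equation*}
\hat{\mathbf b}+T(\hat{\mathbf a}-\hat{\mathbf r}^\dagger)=T\hat{\mathbf a}+\hat{\mathbf z}.
\end{equation*}
The components of $G^{-1/2}\hat{\mathbf z}$ are canonical modes in the vacuum state, so this is \eqref{eq:channel}.

(b) Prepare two-mode squeezed vacua with nullifiers $\hat a_i-s\hat r_i^\dagger$, and transmit the modes $\hat a_i$. The components of
$\hat{\mathbf b}-sT\hat{\mathbf r}^\dagger=T(\hat{\mathbf a}-s\hat{\mathbf r}^\dagger)+G^{1/2}\hat{\mathbf w}$ are then nullifiers.
\end{IEEEproof}

To keep messages discrete, homodyne outcomes are rounded to a grid. This adds a displacement whose size is bounded by a constant times the mesh. By dominated convergence, the simulated channel converges to the ideal one on each input state, including any reference, as the mesh tends to zero. Replacing the uses one at a time shows that the output of any fixed $n$-use protocol converges in trace norm. We take this limit without further comment.

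\subsection{Normal Form Across a Cut}

\begin{lemma}\label{lem:normal}
No eigenvalue $\lambda_j$ of $G^{-1}G_S$ lies in $(0,1)$. Put
\begin{equation*}
\nu_j=1-1/\max\{\lambda_j,1-\lambda_j\}\in[0,1).
\end{equation*}
After a Gaussian unitary on each side of the cut, the span of the operators \eqref{eq:z} has a basis
\begin{equation}\label{eq:normal}
\hat u_j-\sqrt{\nu_j}\,\hat v_j^\dagger
\end{equation}
in which all modes are distinct. The mode $\hat u_j$ belongs to $S$ if $\lambda_j\ge1$, and to $S^c$ otherwise. The mode $\hat v_j$ is on the opposite side, and is absent when $\nu_j=0$.
\end{lemma}

\begin{IEEEproof}
On the range of $P_S^{\mathrm{out}}$, the quadratic form $G_{S^c}$ is nonpositive, so $G_S\ge G$ there. On the range of $P_{S^c}^{\mathrm{out}}$, the form $G_S$ is nonpositive. The two dimensions add up to the number of outputs. By the min--max principle, every eigenvalue is at least $1$ or at most $0$.

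Choose eigenvectors with $G_Sk_j=\lambda_jGk_j$ and $k_i^\dagger Gk_j=\delta_{ij}$. Split $k_j^\dagger\hat{\mathbf z}=\hat\zeta_j+\hat\zeta_j'$, where
\begin{equation*}
\hat\zeta_j=k_j^\dagger P_S^{\mathrm{out}}\hat{\mathbf b}-k_j^\dagger TP_S^{\mathrm{in}}\hat{\mathbf r}^\dagger
\end{equation*}
is the part held by $S$. Then $[\hat\zeta_i,\hat\zeta_j]=0$, and
\begin{equation*}
[\hat\zeta_i,\hat\zeta_j^\dagger]=k_i^\dagger G_Sk_j=\lambda_j\delta_{ij}.
\end{equation*}
The same relations hold for the $\hat\zeta_j'$, with $1-\lambda_j$ in place of $\lambda_j$.

A part of weight zero vanishes. Indeed, suppose $\lambda_j=0$, and put $y=P_S^{\mathrm{in}}T^\dagger k_j$. From $G_Sk_j=0$, we get $P_S^{\mathrm{out}}k_j=Ty$. From $k_j^\dagger G_Sk_j=0$, we get $\|P_S^{\mathrm{out}}k_j\|=\|y\|$. Since $\|T\|<1$, both vectors are zero, and $\hat\zeta_j=0$. The case $\lambda_j=1$ is symmetric.

For $\lambda_j\ge1$, we can therefore write $\hat\zeta_j=\sqrt{\lambda_j}\,\hat u_j$ and $\hat\zeta_j'=-\sqrt{\lambda_j-1}\,\hat v_j^\dagger$. For $\lambda_j\le0$, we do the same with the sides exchanged. On each side, the resulting modes obey the canonical commutation relations. Completing them to a symplectic basis gives the required Gaussian unitary.
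\end{IEEEproof}

\subsection{Transferring a Mode}

\begin{lemma}\label{lem:merge}
Let a covariant state have a nullifier $\hat u-\hat\zeta$, which is a combination of outputs, ancillas, and the $\hat r_i^\dagger$. Suppose that party 1 holds the mode $\hat u$, and party 2 holds $\hat\zeta$, of weight $-\nu$, where $\nu<1$ and $\nu\ne0$. Given many copies of the state:

(a) Party 1 can transfer $\hat u$ to party 2 with any yield below $-\log(1-\nu)$.

(b) If $\nu>0$, party 2 can transfer the mode $\hat v=\hat\zeta^\dagger/\sqrt\nu$ to party 1 with any yield below $\log[\nu/(1-\nu)]$.

In both cases, the joint state of all modes is preserved with vanishing error.
\end{lemma}

\begin{IEEEproof}
We apply (K4), including all other modes in $Z$. Suppose first that $\nu>0$, and introduce the canonical modes
\begin{equation}\label{eq:zy}
\hat z=\frac{\hat u-\sqrt\nu\,\hat v^\dagger}{\sqrt{1-\nu}},\qquad
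\hat y=\frac{\hat v-\sqrt\nu\,\hat u^\dagger}{\sqrt{1-\nu}}.
\end{equation}
The mode $\hat z$ is in the vacuum, and $\hat y$ is thermal with some mean $N$. Thus $H(UV)=g(N)$. Inverting \eqref{eq:zy} shows that $\hat u$ and $\hat v$ are thermal, with means given by
\begin{equation*}
N_u=\frac{\nu(N+1)}{1-\nu},\qquad N_v+1=\frac{N+1}{1-\nu}.
\end{equation*}
By \eqref{eq:g},
\begin{align*}
I(U\rangle V)&=g(N_v)-g(N)\ge\log\frac{N_v+1}{N+1},\\
I(V\rangle U)&=g(N_u)-g(N)\ge\log\frac{N_u}{N+1}.
\end{align*}
These are the stated yields.

If $\nu<0$, write $\hat\zeta=\sqrt{-\nu}\,\hat v$. A beam splitter turns $\hat u,\hat v$ into a vacuum mode and a thermal mode of mean $(1-\nu)N_v$. By \eqref{eq:g}, $I(U\rangle V)=g(N_v)-g((1-\nu)N_v)\ge-\log(1-\nu)$.
\end{IEEEproof}

\section{Proof of the Cut Formulas}\label{app:cuts}

\subsection{Proof of Theorem~\ref{thm:bip}}\label{app:bip}

\emph{Achievability.} By Lemma~\ref{lem:tele}(b), each use provides a resource for $sT$. By Lemma~\ref{lem:normal}, local unitaries turn it into a resource for independent pure-loss channels, some in each direction. Their transmissivities $\nu_j$ are those of $sT$. The parties simulate these channels by Lemma~\ref{lem:tele}(a). By (K1), they achieve $-\sum_j\log(1-\nu_j)=\mathsf E_S(sT)$. This tends to $\mathsf E_S(T)$ as $s\to1$.

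\emph{Converse.} We construct a resource for $T$ that is dominated by a multiple of a separable state. Consider one pair in \eqref{eq:normal}, with $\nu>0$, and fix $q\in(\nu,1)$. In terms of the modes \eqref{eq:zy}, define
\begin{equation*}
\omega=\ket0\bra0_z\otimes(\theta_q)_y,\qquad
\sigma=(\theta_{\nu/q})_z\otimes(\theta_q)_y .
\end{equation*}
Then $\hat z$ is a nullifier of $\omega$, and $\omega\le\sigma/(1-\nu/q)$.

To see that $\sigma$ is separable, let $N_z,N_y$ be its mean photon numbers. Put $J=N_z+N_y+1$ and $\kappa=\nu/(1-\nu)$. The choice of parameters gives $N_zN_y=\nu(N_z+1)(N_y+1)$, that is, $N_zN_y=\kappa J$. Up to conjugation, the only nonzero normally ordered second moments are
\begin{gather*}
\langle\hat u^\dagger\hat u\rangle=N_z+\kappa J,\qquad
\langle\hat v^\dagger\hat v\rangle=N_y+\kappa J,\\
\langle\hat u\hat v\rangle=\sqrt{\kappa(1+\kappa)}\,J .
\end{gather*}
They satisfy $\langle\hat u^\dagger\hat u\rangle\langle\hat v^\dagger\hat v\rangle-\langle\hat u\hat v\rangle^2=N_zN_y-\kappa J=0$. Hence $\sigma$ is the mixture of product coherent states with amplitudes $\langle\hat u^\dagger\hat u\rangle^{1/2}\alpha$ and $\langle\hat v^\dagger\hat v\rangle^{1/2}\alpha^*$, where $\alpha$ is a standard complex Gaussian variable.

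Take the product over all pairs, with a common $q>\max_j\nu_j$. Put the remaining modes in the vacuum, and undo the local unitaries. We obtain a resource $\omega$ for $T$ and a separable state $\sigma$ such that
\begin{equation*}
\omega\le\Lambda_q\sigma,\qquad \Lambda_q=\prod_j(1-\nu_j/q)^{-1}.
\end{equation*}
By Lemma~\ref{lem:tele}(a), every adaptive protocol with $n$ uses is an LOCC operation on $\omega^{\otimes n}$. Its output is therefore at most $\Lambda_q^n$ times a separable state. Fidelity is monotone and homogeneous in each argument, so (K3) bounds the fidelity with a private state by $\Lambda_q^n/M$. Finally, $\Lambda_q\to2^{\mathsf E_S(T)}$ as $q\to1$. \hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:cut}}\label{app:canon}

Let the relay apply the two-mode squeezer
\begin{equation*}
\hat e=\frac{\hat b_E-T_{ED}\hat r_D^\dagger}{\sqrt\varrho},\qquad
\hat d=\frac{\hat r_D-T_{ED}\hat b_E^\dagger}{\sqrt\varrho}.
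\end{equation*}
Write $\hat r=\hat r_A$ and $\hat b=\hat b_B$. Replace the nullifiers $\hat z_E,\hat z_B$ in \eqref{eq:z} by $\hat z_E/\sqrt\varrho$ and $\hat z_B+(T_{BD}T_{ED}^*/\varrho)\hat z_E$, which have the same span. Since $\hat r_D^\dagger=(\hat d^\dagger+T_{ED}^*\hat e)/\sqrt\varrho$, local phase shifts bring them to the form
\begin{equation}\label{eq:canon}
\begin{split}
\hat z_1&=\hat e-\sqrt{\eta_1}\,\hat r^\dagger,\\
\hat z_2&=\hat b-\sqrt{\eta_0}\,\hat r^\dagger-\sqrt{\eta_2}\,\hat d^\dagger,
\end{split}
\end{equation}
with the parameters \eqref{eq:eta}. Alice holds $\hat r$, the relay holds $\hat e$ and $\hat d$, and Bob holds $\hat b$. Thus, up to local unitaries, the resources for $T$ are exactly the states with nullifiers \eqref{eq:canon}.

The matrices $G$ and $G_S$ are the commutator matrices of the nullifiers and of their parts in $S$. A change of basis transforms both by the same congruence. It therefore preserves the eigenvalues $\lambda_j$ and the positivity of $G$. In the basis \eqref{eq:canon},
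\begin{equation*}
G=\begin{pmatrix}1-\eta_1&-\sqrt{\eta_0\eta_1}\\-\sqrt{\eta_0\eta_1}&1-\eta_0-\eta_2\end{pmatrix}>0,
\end{equation*}
and $\det G=(1-\eta_1)(1-\eta_2)(1-\tau)$. Hence $\eta_1,\eta_2,\tau<1$.

The matrix $G_{\mathsf A}$ is negative semidefinite of rank one, and $G-G_{\mathsf A}=\mathrm{diag}(1,1-\eta_2)$. Also, $G_{\mathsf B}=\mathrm{diag}(0,1)$. Therefore,
\begin{equation}\label{eq:cuts}
2^{\EA}=\frac{1-\eta_2}{\det G},\qquad
2^{\EB}=(G^{-1})_{22}=\frac{1-\eta_1}{\det G}.
\end{equation}
These are the stated values. The upper bound follows from Theorem~\ref{thm:bip}, by joining the relay to Bob or to Alice. \hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:rates}}\label{app:rates}

By Lemma~\ref{lem:tele}(b) and Appendix~\ref{app:canon}, each use provides a covariant state with nullifiers \eqref{eq:canon}, whose parameters are arbitrarily close to those of the channel. If $\mu=0$ for this state, then $\eta_0>0$, and a slight attenuation of $\hat e$ lowers $\eta_1$ and makes $\mu\ne0$. The triples \eqref{eq:P1}--\eqref{eq:P4} are continuous in the parameters and in $x$. Since the achievable set is closed, it suffices to achieve them for the parameters of such a state, with $\mu\neq0$ and $x^2\ne\kappa_2$.

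We need two further nullifiers. The first does not involve Alice:
\begin{equation}\label{eq:z3}
\begin{split}
\hat z_3&=\hat z_2-\sqrt{\eta_0/\eta_1}\,\hat z_1\\
&=\hat b-\bigl(\sqrt{\eta_0/\eta_1}\,\hat e+\sqrt{\eta_2}\,\hat d^\dagger\bigr).
\end{split}
\end{equation}
The relay's part of $\hat z_3$ has weight $-\mu$. The second is
\begin{equation}\label{eq:kx}
\begin{split}
\hat k_x&=\sqrt{1+\kappa_2}\,\hat z_2+x\hat z_1\\
&=\sqrt{1+\kappa_2}\,\hat b+\bigl(x\hat e-\sqrt{\kappa_2}\,\hat d^\dagger\bigr)\\
&\qquad-\frac{\sqrt\tau+x\sqrt{\kappa_1}}{\sqrt{1+\kappa_1}}\,\hat r^\dagger .
\end{split}
\end{equation}
Bob's part has weight $1+\kappa_2$, and the relay's part has weight $x^2-\kappa_2$. The total weight is
\begin{equation*}
1+x^2-\frac{(\sqrt\tau+x\sqrt{\kappa_1})^2}{1+\kappa_1}=W(x).
\end{equation*}

\subsection{Decode-Forward}\label{app:df}

Apply Lemma~\ref{lem:merge}(b) to $\hat z_1$. Alice transfers $\hat r$ to the relay with yield approaching $\log\kappa_1$. The relay now holds every part of $\hat k_x$ except Bob's. For $x=\sqrt{\tau\kappa_1}$, the nullifier $\hat k_x/\sqrt{1+\kappa_2}$ has the form $\hat b-\hat\zeta$, where $\hat\zeta$ has weight $-\nu$ and
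\begin{equation}\label{eq:nuB}
1-\nu=\frac{1-\tau}{1+\kappa_2}=2^{-\EB}.
\end{equation}
By Lemma~\ref{lem:merge}(a), Bob and the relay obtain a yield approaching $\EB$. This proves \eqref{eq:P1}.

Alternatively, apply Lemma~\ref{lem:merge}(a) to $\hat z_3$. Bob transfers $\hat b$ to the relay with yield approaching $-\log(1-\mu)$. Alice and the relay now hold the two sides of the cut around Alice. By Lemma~\ref{lem:normal}, Lemma~\ref{lem:tele}(a) and (K1), they distill at rate $\EA$. This proves \eqref{eq:P2}.

\subsection{Coherent Forwarding}

We may assume $\mathsf Q(x)>0$. The first step makes the relay's weight in $\hat k_x$ zero.

Suppose $x^2>\kappa_2$, and let $f=1-\kappa_2/x^2$. The relay mixes $\hat e$ with a vacuum mode $\hat w$, obtaining
\begin{equation*}
\hat e_1=\sqrt{1-f}\,\hat e-\sqrt f\,\hat w,\qquad
\hat e_2=\sqrt f\,\hat e+\sqrt{1-f}\,\hat w .
\end{equation*}
Then $\hat e_2-\sqrt{f\eta_1}\,\hat r^\dagger$ is a nullifier. By Lemma~\ref{lem:merge}(a), the relay can transfer $\hat e_2$ to Alice with positive yield, hence at no cost. Since $\hat e=\sqrt{1-f}\,\hat e_1+\sqrt f\,\hat e_2$, the relay's weight in $\hat k_x$ becomes $(1-f)x^2-\kappa_2=0$. Bob's weight remains $1+\kappa_2$.

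Suppose instead $x^2<\kappa_2$, and let $f=(\kappa_2-x^2)/(1+\kappa_2)$. Bob splits $\hat b$ in the same way and transfers $\hat b_2$ to the relay. The nullifier $\sqrt f\,\hat z_3+\sqrt{1-f}\,\hat w$ satisfies the hypothesis of Lemma~\ref{lem:merge} with $\nu=f\mu$. The yield approaches $-\log(1-f\mu)\ge-\gamma$. The relay's weight in $\hat k_x$ becomes zero, and Bob's becomes $1+x^2$.

In both cases, dividing $\hat k_x$ by the square root of Bob's weight gives a nullifier of total weight $2^{-\mathsf Q(x)}<1$. Alice's part must then have negative weight, so the nullifier is
\begin{equation*}
\hat k=\hat u-\sqrt\nu\,\hat v^\dagger+\hat m,\qquad 1-\nu=2^{-\mathsf Q(x)}.
\end{equation*}
Here Bob holds the mode $\hat u$, Alice holds the mode $\hat v$, and the relay holds $\hat m$, of weight zero. To send a new mode $\hat a$, Alice measures $\hat a-\hat v^\dagger$, and the relay measures $\hat m$. Using the outcomes, Bob displaces his mode to
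\begin{equation*}
\hat u+\sqrt\nu\,(\hat a-\hat v^\dagger)+\hat m=\sqrt\nu\,\hat a+\hat k .
\end{equation*}
This is a pure-loss channel of transmissivity $\nu$. By (K1), the triples \eqref{eq:P3} and \eqref{eq:P4} are achievable.

\subsection{Reusing Entanglement Across Blocks}

Let $(Q_0,Q_1,Q_2)$ be achievable with $Q_1,Q_2\ge0$. Fix $\varepsilon$ and the corresponding constant $c$. An initial stock of $n(c+L\varepsilon)$ ebits on each hop suffices to run $L$ consecutive blocks of length $n$.

When one transmitter sends the vacuum, the other has a pure-loss channel of positive transmissivity along its hop. By (K1), the stock can be generated in $c'n(c+L\varepsilon)$ uses, where $c'$ depends only on $T$. After the last block, the hops hold at least $nLQ_1$ and $nLQ_2$ ebits, which the relay swaps. The overall rate is at least
\begin{equation*}
\frac{Q_0-\varepsilon+\min\{Q_1,Q_2\}}{1+c'(c/L+\varepsilon)}.
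\end{equation*}
For fixed $L$, the total error vanishes as $n\to\infty$. Letting $L\to\infty$ and then $\varepsilon\to0$ proves \eqref{eq:swap}. \hfill\IEEEQED

\section{Proof of the Capacity Theorems}\label{app:cap}

\subsection{Proof of Theorem~\ref{thm:main} (Two-Way Assistance)}\label{app:main}

\emph{Exact regimes.} By Proposition~\ref{prop:cut}, it suffices to achieve either $\EA$ or $\EB$. We use \eqref{eq:swap} throughout.

Under (i), take $x=\sqrt{\tau\kappa_1}$ in \eqref{eq:P3}, which gives $\mathsf Q(x)=\EB$. Condition (ii) says that $\log\kappa_1\ge\EB$, so \eqref{eq:P1} achieves $\EB$. Under (iii), we have $\tau>0$ and $\gamma=0$. Take $x=\sqrt{\kappa_1/\tau}$ in \eqref{eq:P4}. Then
\begin{equation*}
1+x^2=\frac{\kappa_1+\tau}\tau,\qquad
W(x)=\frac{(1-\tau)(\kappa_1+\tau)}{\tau(1+\kappa_1)},
\end{equation*}
so $\mathsf Q(x)=\EA$. By \eqref{eq:mu}, condition (iv) says that $-\log(1-\mu)\ge\EA$, so \eqref{eq:P2} achieves $\EA$.

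If both (i) and (ii) fail, adding the reversed inequalities gives $\kappa_1<1+2\kappa_2$, that is, $\EA<\EB+1$. Next, the inequality $\tau\kappa_2\ge\kappa_1$ is equivalent to
\begin{equation*}
\tau(1+\kappa_1)(1+\kappa_2)\ge(1+\kappa_1)(\kappa_1+\tau).
\end{equation*}
If this and (iv) both fail, addition gives
\begin{equation*}
(\kappa_1+\tau)(1+\kappa_2)<2(1+\kappa_1)(\kappa_1+\tau),
\end{equation*}
that is, $\EB<\EA+1$. This proves the two special cases.

\emph{Gap for $\eta_1\ge\eta_2$.} For $\sqrt{\tau\kappa_1}\le x\le\sqrt{\kappa_1}$, Eq.~\eqref{eq:W} gives
\begin{equation}\label{eq:W2}
W(x)\le1-\tau+(1-\sqrt\tau)^2\le2(1-\tau).
\end{equation}
Taking $x^2=\max\{\kappa_2,\tau\kappa_1\}$ in \eqref{eq:P3} achieves at least $\EB-1$.

\emph{Gap for $\eta_1<\eta_2$.} Here $\Qcut=\EA$. Put $Y=\EA-1-\gamma$, and assume $Y>0$, since otherwise there is nothing to prove. Taking $x=\sqrt{\kappa_1}$ in \eqref{eq:P4} and using \eqref{eq:W2}, we find that
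\begin{equation}\label{eq:mix}
(Y+\gamma,\ 0,\ -\gamma)
\end{equation}
is achievable. This settles the case $\gamma=0$.

If $\gamma>0$, then $\kappa_1^2<\kappa_1\kappa_2<\tau$, so $\log\kappa_1<0$. The middle coordinates of \eqref{eq:P1} and \eqref{eq:P2} thus have opposite signs. The coordinates of \eqref{eq:P2} sum to $\EA-\gamma\ge Y$. By \eqref{eq:mu}, those of \eqref{eq:P1} sum to
\begin{equation*}
\log\frac{\kappa_1(1+\kappa_2)}{1-\tau}=\log\bigl(2^{\EA}-1\bigr)-\gamma\ge Y,
\end{equation*}
where we used $\EA>1$. A convex combination of the two triples therefore shows that $(0,0,Y)$ is achievable. Use this triple for a fraction $\gamma/(Y+\gamma)$ of the time, and \eqref{eq:mix} for the rest. The result is $(Y,0,0)$. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:fail} (Failure of the Minimum Cut)}\label{app:fail}

We construct a resource in which any outcome of a relay measurement leaves only limited correlation between Alice and Bob.

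\subsubsection{Overlap with product vectors}
Let $P_\nu$ project onto the kernel of $\hat u-\sqrt\nu\,\hat v^\dagger$. This kernel has the orthogonal basis $\mathrm e^{\sqrt\nu\hat u^\dagger\hat v^\dagger}\ket0_u\ket m_v$, $m\ge0$, with squared norms $(1-\nu)^{-m-1}$. Hence
\begin{equation*}
P_\nu=\mathrm e^{\sqrt\nu\hat u^\dagger\hat v^\dagger}
\bigl[\ket0\bra0_u\otimes(1-\nu)^{\hat n_v+1}\bigr]\mathrm e^{\sqrt\nu\hat u\hat v}.
\end{equation*}
Its matrix element between unnormalized coherent states with amplitudes $\alpha$ and $\beta$ is
\begin{equation*}
(1-\nu)\exp\bigl[\sqrt\nu\,\alpha_u^*\alpha_v^*+(1-\nu)\alpha_v^*\beta_v+\sqrt\nu\,\beta_u\beta_v\bigr].
\end{equation*}
Transposing a mode in the Fock basis exchanges its variables $\alpha^*$ and $\beta$. For either mode, the result is $(1-\nu)\exp(\alpha^\dagger X\beta)$, where
\begin{equation*}
X=\begin{pmatrix}0&\sqrt\nu\\\sqrt\nu&1-\nu\end{pmatrix}.
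\end{equation*}
This is the kernel of the operator that acts as $(1-\nu)X^{\otimes m}$ on the $m$-photon subspace. The symmetric matrix $X$ has eigenvalues $1$ and $-\nu$. Thus either partial transpose of $P_\nu$ has norm $1-\nu$.

Now let $T'$ be any relay channel, and let $\Pi$ project onto the joint kernel of its nullifiers. Apply Lemma~\ref{lem:normal} to the cut between the relay and the pair Alice--Bob. Up to unitaries on the two sides, $\Pi$ is a tensor product of the $P_{\nu_j}$ and an identity. A partial transpose only conjugates one factor of a product vector in an expectation value, and operator norms multiply. Therefore,
\begin{equation}\label{eq:overlap}
\bra{\phi\otimes\psi}\Pi^{\otimes n}\ket{\phi\otimes\psi}\le2^{-n\ER(T')}
\end{equation}
for all unit vectors $\phi$ of the relay and $\psi$ of Alice and Bob. This holds first for vectors with finite Fock support in the normal-form modes, and then for all vectors by continuity.

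\subsubsection{Choice of the resource}
Put $s=1-\delta/4$. Let $T'$ have nullifiers $\hat z_1',\hat z_2'$ of the form \eqref{eq:canon}, with
\begin{equation*}
\eta_0'=\eta_0/s^2,\qquad \eta_1'=2\eta_1/s,\qquad \eta_2'=\eta_2/s^2 .
\end{equation*}
The sum of these parameters is at most $(1-\delta/2)/s^2<1$, so $\|T'\|<1$. The relay's commutator matrix is $G'_{\mathsf R}=\mathrm{diag}(1,-\eta_2')$. Since $\max\{\lambda,1-\lambda\}\ge|\lambda|$,
\begin{equation}\label{eq:ERlow}
2^{\ER(T')}\ge\frac{|\det G'_{\mathsf R}|}{\det G'}\ge\frac{\eta_2}{\det G'}.
\end{equation}

Let $\sigma=\sigma_{\mathsf A}\otimes\sigma_{\mathsf R}\otimes\sigma_{\mathsf B}$ be the product state with $\theta_s$ on each of $\hat r,\hat d,\hat b$, and $\theta_{1/2}$ on $\hat e$. Define
\begin{equation*}
\omega=\frac{\sigma^{1/2}\,\Pi\,\sigma^{1/2}}{\Tr(\sigma\Pi)}.
\end{equation*}
The identity $\hat a\,q^{\hat n/2}=\sqrt q\,q^{\hat n/2}\hat a$ and its adjoint give
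\begin{equation*}
\hat z_1\sigma^{1/2}=2^{-1/2}\sigma^{1/2}\hat z_1',\qquad
\hat z_2\sigma^{1/2}=s^{1/2}\sigma^{1/2}\hat z_2' .
\end{equation*}
Hence $\omega$ has the nullifiers \eqref{eq:canon}, and it is a resource for $T$ up to local unitaries.

Let $\Sigma_{ij}=\Tr(\sigma\hat z_i'\hat z_j'^\dagger)$. Under $\sigma$, the canonical modes $G'^{-1/2}\hat{\mathbf z}'$ are in a phase-invariant Gaussian state. Its antinormally ordered covariance matrix is $G'^{-1/2}\Sigma G'^{-1/2}$, and its vacuum probability is the inverse of the determinant of this matrix. Thus $\Tr(\sigma\Pi)=\det G'/\det\Sigma$. Moreover,
\begin{equation*}
\Sigma_{11}=2+\frac{8\eta_1}\delta\le4,\qquad
\Sigma_{22}=\frac{1+s(\eta_0'+\eta_2')}{1-s}\le\frac8\delta,
\end{equation*}
so $\det\Sigma\le32/\delta$. Together with \eqref{eq:ERlow}, this gives
\begin{equation*}
\frac{2^{-\ER(T')}}{\Tr(\sigma\Pi)}\le\Lambda,\qquad \Lambda=\frac{32}{\delta\,\eta_2}.
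\end{equation*}

Let $\Gamma\ge0$ be a bounded operator on the relay's part of $n$ copies. Apply \eqref{eq:overlap} to each eigenvector of $(\sigma_{\mathsf R}^{\otimes n})^{1/2}\Gamma(\sigma_{\mathsf R}^{\otimes n})^{1/2}$ and sum with the eigenvalues as weights. We obtain
\begin{equation}\label{eq:dom}
\Tr_{\mathsf R}\bigl(\Gamma\omega^{\otimes n}\bigr)\le
\Lambda^n\Tr\bigl(\Gamma\sigma_{\mathsf R}^{\otimes n}\bigr)\,
\sigma_{\mathsf A}^{\otimes n}\otimes\sigma_{\mathsf B}^{\otimes n}.
\end{equation}

\subsubsection{Bound on adaptive protocols}
By Lemma~\ref{lem:tele}(a), a protocol with $n$ uses is a three-party LOCC operation on $\omega^{\otimes n}$. For each complete transcript $m$, it acts as a product of three completely positive maps. Since the relay's output is discarded, its map has the form $\Tr(\Gamma_m\,\cdot\,)$, with $\Gamma_m\ge0$.

Let $p(m)$ be the probability of $m$, and let $\rho^m_{\hat A\hat B}$ be the final state of Alice's and Bob's $M$-dimensional registers. On the product input $\sigma^{\otimes n}$, the same operation gives a distribution $p'(m)$ and product states $\alpha^m\otimes\beta^m$. By \eqref{eq:dom},
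\begin{equation*}
p(m)\rho^m\le\Lambda^np'(m)\,\alpha^m\otimes\beta^m .
\end{equation*}
The mutual information is the smallest relative entropy to a product state, and $\rho\le c\rho'$ implies $D(\rho\|\rho')\le\log c$. Hence
\begin{equation*}
\sum_mp(m)I(\hat A;\hat B)_{\rho^m}\le n\log\Lambda-D(p\|p')\le n\log\Lambda .
\end{equation*}

By the Araki--Lieb inequality, $I(\hat A;\hat B)\ge2I(\hat A\rangle\hat B)$. Suppose that the average output has fidelity at least $1-\varepsilon$ with the maximally entangled state. The coherent information is convex, so it does not increase when we average over $m$ and apply the isotropic twirl. The twirled state has coherent information at least $(1-2\varepsilon)\log M-1$. Therefore,
\begin{equation*}
(1-2\varepsilon)\log M-1\le\frac n2\log\Lambda,
\end{equation*}
which proves $\CEG(T)\le\frac12\log\Lambda$.

For the stated family, $\eta_0+\eta_1+\eta_2<1$, so the channel exists with $T_{ED}=0$. Since $\eta_2\ge1/4$, we have $\Lambda\le128/\delta$. Also, $\det G\le\delta$, and both $1-\eta_1$ and $1-\eta_2$ exceed $1/2$. By \eqref{eq:cuts}, $\Qcut\ge\log(1/\delta)-1$. \hfill\IEEEQED

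\subsection{Proof of Theorem~\ref{thm:unass} (No Assistance)}\label{app:unass}

\emph{Converse.} Join the relay to Bob. Since $G_{\mathsf A}$ is negative semidefinite of rank one, the normal form has a single nontrivial link. It is directed away from Alice, and its transmissivity is $\nu=1-2^{-\EA}$. By Lemmas~\ref{lem:tele}(b) and~\ref{lem:normal}, one use of a pure-loss channel with any transmissivity $\nu'\in(\nu,1)$, followed by local operations, produces a resource for $T$. Alice owns no output, so the simulation in Lemma~\ref{lem:tele}(a) sends her no messages. Every unassisted code thus gives an entanglement-generation code for this pure-loss channel, with forward classical communication. By (K2), and letting $\nu'\to\nu$,
\begin{equation*}
\CQ(T)\le\log_+\bigl(2^{\EA}-1\bigr)=\log_+\frac{\kappa_1+\tau}{1-\tau}.
\end{equation*}

Now join the relay to Alice. The normal form again has a single nontrivial link, directed toward Bob, with $\nu=1-2^{-\EB}$. Bob owns no input, so he sends no messages. The same argument gives the bound with $\kappa_2$ in place of $\kappa_1$.

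\emph{Achievability.} Assume that the claimed rate is positive, and allow for the moment classical messages from Alice to the relay and from the relay to Bob. The terminals create $n$ resource states, as in Appendix~\ref{app:rates}. Alice transfers $\hat r$ to the relay, as in Appendix~\ref{app:df}, with yield approaching $\log\kappa_1>0$. The relay then applies Lemma~\ref{lem:merge}(b) to the nullifier $\hat b-\hat\zeta$ of \eqref{eq:nuB}. Its yield with Bob approaches
\begin{equation*}
\log\frac\nu{1-\nu}=\log\frac{\kappa_2+\tau}{1-\tau}>0 .
\end{equation*}
Neither step needs initial entanglement. The message is then teleported over the two hops at any rate below both yields, with an error that vanishes uniformly over input states.

This protocol uses one finite classical message from Alice to the relay, followed by one from the relay to Bob. Each can be sent in a single additional channel use, with arbitrarily small error. The sender uses widely separated coherent states, the other transmitter sends the vacuum, and the receiver applies heterodyne detection. The result is a strictly causal unassisted code of length $n+2$. \hfill\IEEEQED

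\begin{thebibliography}{99}

\bibitem{Briegel} H.-J. Briegel, W. D\"ur, J. I. Cirac, and P. Zoller, ``Quantum repeaters: The role of imperfect local operations in quantum communication,'' \emph{Phys. Rev. Lett.}, vol. 81, p. 5932, 1998.

\bibitem{PLOB} S. Pirandola, R. Laurenza, C. Ottaviani, and L. Banchi, ``Fundamental limits of repeaterless quantum communications,'' \emph{Nat. Commun.}, vol. 8, 15043, 2017.

\bibitem{WTB} M. M. Wilde, M. Tomamichel, and M. Berta, ``Converse bounds for private communication over quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, pp. 1792--1817, 2017.

\bibitem{Pirandola19} S. Pirandola, ``End-to-end capacities of a quantum communication network,'' \emph{Commun. Phys.}, vol. 2, 51, 2019.

\bibitem{TSW} M. Takeoka, K. P. Seshadreesan, and M. M. Wilde, ``Unconstrained capacities of quantum key distribution and entanglement distillation for pure-loss bosonic broadcast channels,'' \emph{Phys. Rev. Lett.}, vol. 119, 150501, 2017.

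\bibitem{Pirandola26} S. Pirandola, ``Energy-constrained two-way capacities of pure-loss and quantum-limited amplifier channels,'' arXiv:2610.06832, 2026.

\bibitem{Falco} A. Falco, F. A. Mele, L. Lami, and V. Giovannetti, ``Energy-constrained two-way capacities of the pure-loss channel,'' arXiv:2610.12365, 2026.

\bibitem{PirSped} S. Pirandola and G. Spedalieri, ``Finite-energy two-way assisted capacities: Exact formulas for multimode loss and fading,'' arXiv:2610.18731, 2026.

\bibitem{LaurenzaPirandola} R. Laurenza and S. Pirandola, ``General bounds for sender-receiver capacities in multipoint quantum communications,'' \emph{Phys. Rev. A}, vol. 96, 032318, 2017.

\bibitem{BDW} S. B\"auml, S. Das, and M. M. Wilde, ``Fundamental limits on the capacities of bipartite quantum interactions,'' \emph{Phys. Rev. Lett.}, vol. 121, 250504, 2018.

\bibitem{DBWH} S. Das, S. B\"auml, M. Winczewski, and K. Horodecki, ``Universal limitations on quantum key distribution over a network,'' \emph{Phys. Rev. X}, vol. 11, 041016, 2021.

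\bibitem{CoverElGamal} T. M. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, pp. 572--584, 1979.

\bibitem{ADT} A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, pp. 1872--1905, 2011.

\bibitem{Pereg} U. Pereg, ``Quantum relay channels,'' arXiv:2411.16263, 2024.

\bibitem{IlinPereg} Y. Ilin and U. Pereg, ``Quantum information transmission over quantum relay channels,'' arXiv:2507.06770, 2025.

\bibitem{IlinPereg26} Y. Ilin and U. Pereg, ``Quantum teleportation over a noisy relay channel,'' arXiv:2609.23459, 2026.

\bibitem{HOW} M. Horodecki, J. Oppenheim, and A. Winter, ``Quantum state merging and negative information,'' \emph{Commun. Math. Phys.}, vol. 269, pp. 107--136, 2007.

\bibitem{DutilHayden} N. Dutil and P. Hayden, ``Assisted entanglement distillation,'' \emph{Quantum Inf. Comput.}, vol. 11, pp. 496--520, 2011.

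\bibitem{BK} S. L. Braunstein and H. J. Kimble, ``Teleportation of continuous quantum variables,'' \emph{Phys. Rev. Lett.}, vol. 80, p. 869, 1998.

\bibitem{Liuzzo} P. Liuzzo-Scorpo, A. Mari, V. Giovannetti, and G. Adesso, ``Optimal continuous variable quantum teleportation with limited resources,'' \emph{Phys. Rev. Lett.}, vol. 119, 120503, 2017.

\bibitem{Laurenza19} R. Laurenza, S. Tserkis, L. Banchi, S. L. Braunstein, T. C. Ralph, and S. Pirandola, ``Tight bounds for private communication over bosonic Gaussian channels based on teleportation simulation with optimal finite resources,'' \emph{Phys. Rev. A}, vol. 100, 042301, 2019.

\bibitem{CMH} M. Christandl and A. M\"uller-Hermes, ``Relative entropy bounds on quantum, private and repeater capacities,'' \emph{Commun. Math. Phys.}, vol. 353, pp. 821--852, 2017.

\bibitem{BCHW} S. B\"auml, M. Christandl, K. Horodecki, and A. Winter, ``Limitations on quantum key repeaters,'' \emph{Nat. Commun.}, vol. 6, 6908, 2015.

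\bibitem{HHHO} K. Horodecki, M. Horodecki, P. Horodecki, and J. Oppenheim, ``General paradigm for distilling classical key from quantum states,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, pp. 1898--1929, 2009.

\bibitem{Lami} L. Lami, M. B. Plenio, V. Giovannetti, and A. S. Holevo, ``Bosonic quantum communication across arbitrarily high loss channels,'' \emph{Phys. Rev. Lett.}, vol. 125, 110504, 2020.

\bibitem{WangJiang} Z. Wang and L. Jiang, ``Passive environment-assisted quantum communication with GKP states,'' \emph{Phys. Rev. X}, vol. 15, 021003, 2025.

\bibitem{PGBL} S. Pirandola, R. Garc\'ia-Patr\'on, S. L. Braunstein, and S. Lloyd, ``Direct and reverse secret-key capacities of a quantum channel,'' \emph{Phys. Rev. Lett.}, vol. 102, 050503, 2009.

\bibitem{WPG} M. M. Wolf, D. P\'erez-Garc\'ia, and G. Giedke, ``Quantum capacities of bosonic channels,'' \emph{Phys. Rev. Lett.}, vol. 98, 130501, 2007.

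\bibitem{BKN} H. Barnum, E. Knill, and M. A. Nielsen, ``On quantum fidelities and channel capacities,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, pp. 1317--1329, 2000.

\end{thebibliography}

\end{document}
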